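# Online storage loading with payload constraints: the price of unknown weights is inverse Ackermann

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a storage loading problem in which items arrive one by one, must be put on top of a stack at once, and are never moved again. A stack holds at most $b$ items, and an item may carry at most $a$ times its own weight. The weight of an item, or an interval containing it, is revealed only on arrival. The number of stacks is to be minimized. In the absence of further stacking constraints, we prove that the optimal competitive ratio is $\alpha(\min\{a,b\})$ up to an additive constant, where $\alpha$ is the inverse Ackermann function. The upper bound is attained by a deterministic polynomial-time policy. The lower bound applies to randomized policies and, if $b\ge a$, to exactly revealed weights. We derive consequences for multi-stage robustness and for transitive stacking constraints. For a sequence known in advance we give a 3-approximation, and a 2-approximation if the height is unlimited. The latter improves the known $O(\log n)$ ratio for fixed order scheduling with deadlines.

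*Keywords:* storage loading; payload constraints; online algorithms; robust optimization; inverse Ackermann function

## 1. Introduction

In container terminals, warehouses and steel yards, incoming items are piled up in stacks, and moving them a second time is expensive. A classification of the resulting problems is given in [15], and their complexity is studied in [6]. A recurring difficulty is that an item has to be placed before the weights of later items are known. For export containers, this has led to decision rules based on weight groups [14] and to strategies found by simulated annealing [12].

Goerigk, Knust and Le [11] introduced robust storage loading with *payload constraints*: the total weight above an item may be at most $a$ times the weight of that item. They considered strictly robust plans, which are fixed completely in advance, and adjustable plans in the sense of [4], in which the order within each stack is chosen once all weights are known. In both models, every item is assigned to a stack before any weight is observed. Their comparison of the models is computational.

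We ask how many additional stacks are needed because the weights are unknown, if the planner may use each weight as soon as it is observed. We treat the payload constraints as hard constraints, which is the case of zero violation in [11], and we do not allow items to be reordered.

Simple rules perform badly here. Let $b$ be the maximum height of a stack, let $\mu=\min\{a,b\}\ge2$, and let $2\lfloor\mu\rfloor$ items arrive with alternating weights $1/a,1,1/a,1,\dots$ Two stacks suffice, one for each weight. A rule that opens a stack only when it has to, such as first-fit or best-fit, puts each heavy item on the preceding light one. It ends with $\lfloor\mu\rfloor$ stacks.

Our main result, Theorem 2, shows that almost all of this loss can be avoided, but not all of it. Without further stacking constraints, the best possible competitive ratio lies between
$$\alpha(\mu)-7\qquad\text{and}\qquad\alpha(\mu)+33,$$
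where $\alpha$ is the inverse Ackermann function. This holds for deterministic and for randomized policies when weight intervals are revealed on arrival. If $b\ge a$, it also holds when exact weights are revealed. Thus no constant ratio is valid for all $a$ and $b$, and the growth of the optimal ratio is determined including its leading coefficient.

To our knowledge, no competitive analysis of payload constraints was available before. Online stacking with departure times, but without weights, is studied in [16, 17]. Two variants of online bin packing are related. If a larger item may not be put on a smaller one, the optimal ratio is a constant between $2$ and $13/6$ [8, 9]. In bin packing with fragile objects [3, 7], the weakest item limits the total weight of its bin, whereas a payload constraint only counts the items above.

If the whole sequence is known and the height is unlimited, our problem is fixed order scheduling with deadlines, read backwards. Without the fixed order, that scheduling problem has a 2-approximation [21]. For an arbitrary fixed order, Berger, Rouhani and Schröder [5] obtained the ratio $O(\log n)$. They proved the ratio 2 for first-fit in special cases, suggested that it might hold in general, and asked about other algorithms. We prove the ratio 2 for every order, using best-fit. The question about first-fit itself remains open.

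Several of our tools have well-known models. Dividing the input online into at most OPT simple classes follows the scheme of Kierstead and Trotter [13] for interval coloring. Counting how often a slowly growing function can be iterated is the usual source of inverse Ackermann bounds [1, 2, 19]. The randomized lower bound uses Yao's principle [20]. The comparison of partial sums of loads in Section 6 was suggested by preemptive deadline scheduling [18].

Section 2 defines the problem and states the main result. Section 3 presents the policy, and Section 4 proves the lower bound. Section 5 treats multi-stage robustness and stacking constraints. Section 6 deals with known sequences, and Section 7 concludes.

## 2. Problem formulation

### 2.1. Nominal problem

We are given a payload factor $a>0$ and a height limit $b\in\mathbb N\cup\{\infty\}$, and we write $\mu=\min\{a,b\}$. Items $1,\dots,n$ arrive in this order. Item $i$ has a weight $w_i>0$ and a *capacity* $c_i$ with $0\le c_i\le aw_i$.

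The items of a stack lie in their order of arrival, the earliest at the bottom. A set $S$ of items is a *feasible stack* if $|S|\le b$ and
$$\sum_{j\in S,\ j>i}w_j\le c_i\qquad\text{for all }i\in S.\tag{1}$$
Subsets of feasible stacks are feasible. We denote by OPT the minimum number of feasible stacks that partition the items. Additional stacking constraints appear only in Section 5.2.

### 2.2. Uncertainties

We distinguish two kinds of information that may become available when item $i$ arrives.

- *Exact weights.* The weight $w_i$ is revealed, and $c_i=aw_i$.
- *Interval weights.* An interval $[\underline w_i,\overline w_i]$ is revealed, and the payload constraints must hold for all weights in the intervals. As observed in [11, Eq. (39)], this is condition (1) with $w_i=\overline w_i$ and $c_i=a\underline w_i$. Every pair $(w_i,c_i)$ allowed in Section 2.1 arises in this way.

An *online policy* knows $a$ and $b$. It assigns item $i$ irrevocably to a stack, using only the data of items $1,\dots,i$, and it keeps all stacks feasible. Its *competitive ratio* is the infimum of all $R$ for which there is a constant $\beta$ such that, on every fixed sequence, it uses at most $R\cdot\mathrm{OPT}+\beta$ stacks in expectation.

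### 2.3. The inverse Ackermann function

Let $f^{(r)}$ denote the $r$-fold iterate of $f$. For integers $r\ge0$ define
$$A_1(r)=2r,\qquad A_k(r)=A_{k-1}^{(r)}(1)\quad(k\ge2).$$
Thus $A_2(r)=2^r$, and $A_3(r)$ is a tower of $r$ twos. For $x>0$ let
$$\alpha_k(x)=\min\{r\ge0:A_k(r)\ge x\},\qquad \alpha(x)=\min\{k\ge1:A_k(3)\ge x\}.$$
All these functions are non-decreasing. We need the following standard facts.

**Lemma 1.** *Let $k\ge2$ and $r\ge0$ be integers.*

*(a) $A_k(r+1)\ge2A_k(r)$. Hence $A_k(r)\ge2^r$ and $\alpha_k(2^rx)\le\alpha_k(x)+r$.*

*(b) If $x\le A_k(r+1)$, then $\alpha_{k-1}(x)\le A_k(r)$.*

*(c) $A_{k+1}(3)=A_k(4)$ and $A_k(3)\ge2^{k+1}$.*

**Proof:** We have $A_k(r+1)=A_{k-1}(A_k(r))$, which gives (b). It also gives (a) by induction on $k$, because $A_{k-1}(t)\ge2t$ for all integers $t\ge0$. Another induction shows that $A_k(1)=2$ and $A_k(2)=4$. Therefore $A_{k+1}(3)=A_k(4)\ge2A_k(3)$, and (c) follows from $A_2(3)=8$. □

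**Theorem 2.** *Let $a$ and $b$ be arbitrary, and let $\mu=\min\{a,b\}$.*

*(i) There is a deterministic polynomial-time online policy that uses at most $(\alpha(\mu)+33)\,\mathrm{OPT}$ stacks, for exact and for interval weights.*

*(ii) For interval weights, every online policy, deterministic or randomized, has competitive ratio at least $\alpha(\mu)-7$. If $b\ge a$, the same holds for exact weights.*

## 3. An online policy

In this section we prove Theorem 2(i). We call a set of items a *lane* if each of its subsets with at most $b$ elements is a feasible stack. We first distribute the items over few lanes and then cut the lanes into stacks.

An item $j$ is *fragile* if $w_j>c_j$, and *sturdy* otherwise. The two kinds use separate lanes.

### 3.1. Fragile items

The *value* of a lane of fragile items is the capacity of its last item. An unused lane has value $\infty$.

**Rule F.** Put the fragile item $j$ into a lane of smallest value among those of value at least $w_j+c_j$.

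If $j$ directly follows $i$, then $w_j\le c_i-c_j$. Summing these inequalities gives (1), so the rule does produce lanes.

**Lemma 3.** *Rule F uses at most $2\,\mathrm{OPT}$ lanes.*

**Proof:** Let $i<h<j$ be fragile items in one stack of an optimal solution. Then $w_h>c_h\ge w_j>c_j$, and so $c_i\ge w_h+w_j>c_j+w_j$. We deal the fragile items of each optimal stack alternately to two *reference lanes*. This gives $2\,\mathrm{OPT}$ reference lanes, and each item $j$ enters a reference lane of value at least $d_j:=w_j+c_j$.

Give Rule F the same number of initially unused lanes. For real $T$, let $G(T)$ and $R(T)$ count the lanes of value at least $T$ for Rule F and for the reference solution, respectively. We show that $G(T)\ge R(T)$ holds for all $T$ at all times.

When $j$ arrives, the reference solution uses a lane of value $v\ge d_j$. Hence $G(d_j)\ge1$, and Rule F finds a lane, of value $u$ say. The count $G(T)$ drops by one for $c_j<T\le u$, and $R(T)$ drops by one for $c_j<T\le v$. Only the case $v<T\le u$ needs attention. There, before the step, the choice of $u$ gives
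$$G(T)=G(d_j)\ge R(d_j)\ge R(T)+1 .$$
So the invariant is preserved, and Rule F never needs a further lane. □

### 3.2. Decomposition into thin classes

In Sections 3.2 and 3.3, all items considered are sturdy. Powers of two may have negative exponents. The *size* $\sigma_j$ of item $j$ is the smallest power of two that is at least $w_j+c_j$. Since $w_j\le c_j$,
$$2w_j\le\sigma_j<4c_j.\tag{2}$$
We write $i\to j$ if
$$i<j,\qquad\sigma_i\le\sigma_j,\qquad\text{and}\qquad\sum_{i<h\le j,\ \sigma_h\le\sigma_j}w_h>\sigma_i .$$
The *rank* of $j$ is the largest $k$ for which there is a path $j_1\to j_2\to\dots\to j_k=j$. It can be computed on arrival from the ranks of the earlier items.

**Lemma 4.** *Every rank is at most* OPT.

**Proof:** Consider a path $j_1\to\dots\to j_k$ and put $T_t=\sigma_{j_t}$, so that $T_1\le\dots\le T_k$. Define the disjoint sets
$$G_1=\{j_1\},\qquad G_t=\{h: j_{t-1}<h\le j_t,\ \sigma_h\le T_t\}\quad(t\ge2).$$
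For $t\ge2$, the weight of $G_t$ exceeds $T_{t-1}$. Fix an optimal solution. We show by induction that $U_t=G_1\cup\dots\cup G_t$ meets at least $t$ of its stacks. This is clear for $t=1$.

Suppose that the claim first fails at $t\ge2$. Then $U_t$ meets exactly $t-1$ stacks. Number them in the order in which they receive their first item of $U_t$.

For $q<t$, the set $U_q$ is an initial segment of $U_t$ and meets at least $q$ stacks. So the first item $i$ of $U_t$ in stack $q$ belongs to $U_q$. By (1), the items of $U_t$ in this stack weigh at most $w_i+c_i\le\sigma_i\le T_q$. Hence $U_t$ weighs at most $T_1+\dots+T_{t-1}$. But $G_2,\dots,G_t$ together weigh more than this, a contradiction. □

The items of one rank form a *class*. No two items of a class $C$ are related by $\to$. Therefore $C$ is *thin*, by which we mean that
$$\sum_{h\in C,\ i<h\le j,\ \sigma_h\le\sigma_j}w_h\le\sigma_i\qquad\text{for all }i<j\text{ in }C\text{ with }\sigma_i\le\sigma_j.\tag{3}$$

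### 3.3. Loading a thin class

We now distribute one class online over at most $\alpha(\mu)+30$ lanes. All items in this subsection belong to that class.

The *floor* of item $j$ is $\lambda_j=\min_{i\le j}\sigma_i$. A *phase* is a maximal run of items with the same floor. The first item of a phase is its *leader*, and the size of the leader equals the floor. We have
$$w_j\le\lambda_j\qquad\text{for every item }j.\tag{4}$$
For a leader this follows from (2). For any other item it follows from (3), with the leader of its phase as $i$.

Let $N$ be the smallest power of two with $N\ge4\mu$. We call item $j$

- *low* if $\sigma_j\le32\lambda_j$,
- *high* if it is not low and $\sigma_j\ge N\lambda_j$,
- *medium* otherwise, that is, if $64\lambda_j\le\sigma_j<N\lambda_j$.

All leaders are low. The low and high items need only a constant number of lanes.

**Rule H.** All high items go to one lane.

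**Rule L.** There are six groups of five lanes. A low item of size $T$ uses the group with index $\log_2T\bmod6$. The first low item of size $T$ goes to the first lane of this group. Each further low item of size $T$ joins the lane of the preceding one, provided that the items of size $T$ in this lane, apart from the earliest of them, then weigh at most $T/5$. Otherwise it goes to the next lane of the group.

**Lemma 5.** *Rules H and L are well defined and produce at most 31 lanes.*

**Proof:** If $\mu=a$, then (2) and (4) give $\sigma_j<4aw_j\le N\lambda_j$, so there are no high items. If $\mu=b$, a high item $j$ has $c_j>\sigma_j/4\ge b\lambda_j$. By (4), it can carry any $b-1$ later items. So the high items form a lane.

Now consider Rule L. Applying (3) to the first and the last item of size $T$ shows that the items of size $T$, apart from the first, weigh at most $T$. Whenever an item of size $T$ goes to the next lane, it weighs more than $T/5$ together with the items of size $T$ that follow the earliest one in the previous lane. These sets of items are disjoint, and none contains the first item of size $T$. So this happens at most four times, and five lanes suffice.

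Let $i$ be a low item of size $T$. Any later low item $j$ has $\sigma_j\le32\lambda_j\le32T$. If $j$ is in the same group, its size is therefore $T/64^r$ for some $r\ge0$. By (2) and the rule, the items of any one size $T'$ in a lane weigh at most $T'/2+T'/5$. The items following $i$ in its lane thus weigh at most
$$\frac T5+\frac7{10}\sum_{r\ge1}\frac T{64^r}=\frac T5+\frac T{90}<\frac T4<c_i.\qquad\square$$

For the medium items we use the fact that weight which has already arrived restricts the sizes that can still come. A power of two $T$ is *exhausted at $j$* if there is a phase, with floor $\lambda$ say, whose items of size at most $T$ that arrived after the leader and before $j$ weigh more than $\lambda$. The *ceiling* of $j$ is
$$\eta_j=\min\bigl(\{N\lambda_j\}\cup\{T:T\text{ is exhausted at }j\}\bigr).$$
It is a power of two, it is known when $j$ arrives, and it is non-increasing in $j$.

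**Lemma 6.** *Every medium item $j$ satisfies $\sigma_j\le\eta_j/2$.*

**Proof:** We have $\sigma_j<N\lambda_j$ by definition. Suppose that $T$ is exhausted at $j$ through the phase with leader $i$. Then $i<j$. Moreover $\sigma_i\le T$, since the phase contains an item of size at most $T$. If $\sigma_j\ge T$, the pair $i,j$ would violate (3). Hence $\sigma_j<\eta_j$, and both numbers are powers of two. □

For a medium item $j$ define the integers
$$x_j=\frac{\eta_j}{16\lambda_j},\qquad y_j=\frac{\sigma_j}{16\lambda_j}.$$
Then $4\le y_j\le x_j/2=\alpha_1(x_j)$. Since $x_j\le N/16<\mu$, we also have $\alpha_{\alpha(\mu)}(x_j)\le3<y_j$.

**Rule M.** Put the medium item $j$ into $M_k$, where $k$ is the smallest index with $\alpha_k(x_j)<y_j$.

By the inequalities above, $2\le k\le\alpha(\mu)$ and
$$\alpha_k(x_j)+1\le y_j\le\alpha_{k-1}(x_j)\qquad\text{for all }j\in M_k.\tag{5}$$
The right inequality will show that weight entering $M_k$ lowers the ceiling quickly. The left one will show that each item of $M_k$ can carry all the weight that may still follow.

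**Lemma 7.** *Each set $M_k$ is a lane.*

**Proof:** We first prove the following claim.

*If $J\subseteq M_k$ lies in one phase with floor $\lambda$, and $x_j\le x$ for all $j\in J$, then $J$ weighs at most $2\lambda\,\alpha_k(x)$.*

Divide $J$ in order of arrival into batches, closing a batch as soon as its weight exceeds $\lambda$. By (4), every batch weighs at most $2\lambda$. Let $\xi_t$ be the value $x_j$ of the first item of batch $t$.

Within a phase, $x_j$ is non-increasing. So by (5), the largest size $T$ in batch $t$ is at most $16\lambda\,\alpha_{k-1}(\xi_t)$. A batch contains no leader. Hence, once batch $t$ is closed, $T$ is exhausted at every later item, and
$$\xi_{t+1}\le\alpha_{k-1}(\xi_t).$$
Let $p=\alpha_k(x)$, so that $\xi_1\le A_k(p)$. If there were a batch $p+1$, then $p$ applications of Lemma 1(b) would give $\xi_{p+1}\le A_k(0)=1$. But $x_j\ge8$ for every medium item. So there are at most $p$ batches, which proves the claim.

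Now fix $i\in M_k$. Every later item lies in a phase with floor $2^{-r}\lambda_i$ for some integer $r\ge0$, and there is at most one such phase for each $r$. As the ceiling does not increase, a later medium item $j$ of that phase has $x_j\le2^rx_i$. By the claim and Lemma 1(a), the items following $i$ in $M_k$ weigh at most
$$\sum_{r\ge0}2\cdot2^{-r}\lambda_i\bigl(\alpha_k(x_i)+r\bigr)=4\lambda_i\bigl(\alpha_k(x_i)+1\bigr).$$
By (5) and (2), this is at most $4\lambda_iy_i=\sigma_i/4<c_i$. □

### 3.4. The complete policy

Algorithm 1 combines the rules. Each class has its own lanes.

**Algorithm 1** Online loading policy

```
Require: a, b, and the items, one at a time.
 1: for each arriving item j do
 2:     if w_j > c_j then
 3:         Choose a lane by Rule F.
 4:     else
 5:         Compute the size and the rank of j.
 6:         Compute the floor and the ceiling of j within its class.
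 7:         Choose a lane of this class by Rule L, M or H.
 8:     end if
 9:     if the lane has no stack, or its newest stack holds b items, then
10:         Open a new stack for the lane.
11:     end if
12:     Put j on top of the newest stack of the lane.
13: end for
```

**Proof of Theorem 2(i):** Every step uses only items that have already arrived, and it takes polynomial time. Every stack is a subset of a lane and has at most $b$ elements, so it is feasible.

By Lemmas 5 and 7, a class uses at most $31+(\alpha(\mu)-1)$ lanes. With Lemmas 3 and 4, the total number of lanes is at most
$$(\alpha(\mu)+32)\,\mathrm{OPT}.\tag{6}$$
Each lane has at most one stack with fewer than $b$ items. The number of full stacks is at most $n/b\le\mathrm{OPT}$. □

If $b$ is finite and the policy is run with $\mu=b$, the proof does not use $c_i\le aw_i$. The bound $(\alpha(b)+33)\,\mathrm{OPT}$ therefore holds for arbitrary item-dependent capacities.

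## 4. A matching lower bound

In this section we prove Theorem 2(ii). Put $k=\alpha(\mu)-6$. We may assume $k\ge2$, since otherwise there is nothing to prove.

The instances consist of long runs of items with decreasing capacities. Each run stops at a random point, and stronger items follow. A planner who knows the sequence puts the end of every run on one separate stack. An online policy cannot recognize the end of a run. Its weak stacks can absorb only a small part of the run, so it nearly always spoils one more stack.

### 4.1. Instances

For an integer $z\ge2$ with $2^z\le a$, a *probe of level $z$* is a group of consecutive items, each of capacity $2^z$, with total weight between 1 and 2.

- For interval weights, a probe is a single item with the interval $[2^z/a,\,1]$.
- For exact weights and $b\ge a$, it consists of $\lceil a2^{-z}\rceil$ items of weight $2^z/a$.

For integers $z\ge1$ define
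$$B_0(z)=z+1,\qquad B_d(z)=B_{d-1}^{(4^z+1)}(z)\quad(d\ge1).$$
Clearly $B_d(z)>z$. We define random sequences $S_d(z)$ of probes. The sequence $S_0(z)$ is empty. For $d\ge1$, a *call* $S_d(z)$ proceeds as follows.

1. Let $M=4^z$ and $\ell_t=B_{d-1}^{(t)}(z)$, so that $z<\ell_1<\dots<\ell_{M+1}=B_d(z)$.
2. Draw $\tau$ uniformly from $\{1,\dots,M\}$, independently of all earlier draws.
3. Present probes of levels $\ell_M,\ell_{M-1},\dots,\ell_\tau$. The last of them is called a *decoy*, and the others are *regular*.
4. Continue with $S_{d-1}(\ell_\tau)$.

By induction on $d$, all levels in $S_d(z)$ lie strictly between $z$ and $B_d(z)$. In particular, the levels in step 4 lie strictly between $\ell_\tau$ and $\ell_{\tau+1}$. It follows that all levels in $S_d(z)$ are distinct, that its regular probes have decreasing levels, and that its $d$ decoys have increasing levels.

Let $z_0=4k$ and $z_{r+1}=B_k(z_r)$. The random instance $\mathcal I$ consists of the $k$ *rounds* $S_k(z_0),\dots,S_k(z_{k-1})$, in this order. It has $k^2$ calls and $k^2$ decoys. Its levels are distinct and lie strictly between $4k$ and $Z:=z_k$.

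**Lemma 8.** *We have $8^Z<\mu$. Consequently all probes are well defined, and $\mathcal I$ has at most $\mu$ items.*

**Proof:** We show by induction on $d$ that
$$8^{B_d(z)}\le A_{d+2}(8^z)\qquad\text{for all }z\ge1.\tag{7}$$
For $d=0$ this says $8x\le2^x$ for $x=8^z\ge8$, which is true. For $d\ge1$ we use the induction hypothesis $4^z+1$ times, and then $8^z\le A_{d+2}(3z)$ from Lemma 1(a):
$$8^{B_d(z)}\le A_{d+1}^{(4^z+1)}(8^z)\le A_{d+1}^{(4^z+1)}\bigl(A_{d+2}(3z)\bigr)=A_{d+2}(4^z+1+3z)\le A_{d+2}(8^z).$$
This proves (7). In the same way, (7) and $8^{4k}\le A_{k+3}(12k)$ give
$$8^Z\le A_{k+2}^{(k)}(8^{4k})\le A_{k+3}(13k).$$
By Lemma 1(c), $13k\le2^{k+5}\le A_{k+4}(3)$. Hence
$$8^Z\le A_{k+3}\bigl(A_{k+4}(3)\bigr)=A_{k+4}(4)=A_{k+5}(3)<\mu,$$
where the last step uses $\alpha(\mu)=k+6$.

For interval weights there are at most $Z\le\mu$ items. For exact weights we have $\mu=a$, and the number of items is at most $\sum_{z=2}^Z(a2^{-z}+1)\le a/2+Z\le a$. □

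### 4.2. Analysis

**Lemma 9.** *Every outcome of $\mathcal I$ fits into $k+1$ stacks.*

**Proof:** By Lemma 8, the height limit plays no role. We use one stack for the regular probes of each round. Their levels are decreasing positive integers, so an item of level $z$ carries at most $2z\le2^z$. All decoys go to one further stack. They weigh at most $2k^2$ in total, and each of their items has capacity more than $2^{4k}\ge2k^2+1$. □

**Lemma 10.** *Every deterministic online policy uses at least $k^2-1$ stacks on $\mathcal I$ in expectation.*

**Proof:** We call a stack *marked* once it contains an item of a decoy. A call *fails* if fewer than $k^2$ stacks are marked when it starts and its decoy marks no new stack. At the end, the number of marked stacks is at least $k^2$ minus the number of failed calls. It therefore suffices to show that each call fails with probability at most $k^{-2}$.

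Condition on all draws made before a call $S_d(z)$, and suppose that fewer than $k^2$ stacks are marked. All earlier decoys have level at most $z$. By (1), the stacks marked so far can together receive additional weight at most $k^22^z$.

Run the policy on the complete list $\ell_M,\dots,\ell_1$. Let $F$ be the set of indices $t$ for which the probe of level $\ell_t$ is placed entirely on those marked stacks. Each probe weighs at least 1, so $|F|\le k^22^z$.

Step 3 presents a prefix of this list, and the policy is online. It therefore places these probes exactly as it does on the complete list. Hence the call fails only if $\tau\in F$. As $z\ge4k$, the probability of this event is at most
$$\frac{k^22^z}{4^z}\le\frac{k^2}{16^k}\le\frac1{k^2}.\qquad\square$$

**Proof of Theorem 2(ii):** Concatenate $q$ independent copies of $\mathcal I$, multiplying all weights and capacities of copy $t$ by $(2a^2)^t$. Before scaling, all weights $w_i$ are at least $1/a$ and all capacities are at most $a$. So no item can carry an item of a later copy, and different copies use different stacks.

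By Lemma 9, $\mathrm{OPT}\le q(k+1)$. By Lemma 10, applied conditionally on the earlier copies, every deterministic policy uses at least $q(k^2-1)$ stacks in expectation. By averaging, every randomized policy has a fixed sequence on which its expected number of stacks is at least this large. Letting $q\to\infty$ shows that its competitive ratio is at least
$$\frac{k^2-1}{k+1}=k-1=\alpha(\mu)-7.\qquad\square$$

Tolerating a bounded overload does not remove this barrier. Suppose that the policy, but not the optimum, may put weight $\rho c_i$ on item $i$, where $1\le\rho\le2^k$. The failure probability in Lemma 10 is then at most $\rho k^216^{-k}\le k^28^{-k}\le k^{-2}$. With the scaling factor $2\rho a^2$, the same lower bound follows.

## 5. Robustness and stacking constraints

### 5.1. Multi-stage robustness

As in [11], let a set $\mathcal U\subseteq\mathbb R^n_{>0}$ of possible weight vectors be known in advance, and let $c_i=aw_i$ in each scenario. Stacks still follow the order of arrival. We compare three numbers of stacks.

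- $m^{\rm S}(\mathcal U)$ is the minimum for a single plan that is feasible in all scenarios (strict robustness).
- $m^{\rm M}(\mathcal U)$ is the minimum that a deterministic policy can guarantee if it knows $\mathcal U$ and observes each weight on arrival (multi-stage robustness).
- $m^*(\mathcal U)=\max_{w\in\mathcal U}\mathrm{OPT}(w)$ is the number needed with perfect foresight.

**Corollary 11.**

*(a) For every $\mathcal U$, we have $m^{\rm M}(\mathcal U)\le(\alpha(\mu)+33)\,m^*(\mathcal U)$.*

*(b) If $b\ge a$, there is a finite $\mathcal U$ with $m^{\rm M}(\mathcal U)\ge(\alpha(\mu)-7)\,m^*(\mathcal U)$.*

*(c) If $\mu\ge1$, there is a finite $\mathcal U$ with $m^{\rm S}(\mathcal U)=\lfloor\mu\rfloor$ and $m^*(\mathcal U)\le2$.*

**Proof:** Part (a) follows from Theorem 2(i).

For (b) we may again assume $k=\alpha(\mu)-6\ge2$. Take all outcomes of $\mathcal I$ with exact weights, and extend each to $\lfloor a\rfloor$ items by appending items of weight $1/a$. These have capacity 1 and total weight at most 1, so they fit on the decoy stack in Lemma 9. Hence $m^*(\mathcal U)\le k+1$, while Lemma 10 gives $m^{\rm M}(\mathcal U)\ge k^2-1$.

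For (c), let $n=\lfloor\mu\rfloor$. In scenario $i$, item $i$ has weight $1/(2a)$ and all other items have weight 1. Each scenario fits into two stacks. In scenario $i$, nothing can lie on item $i$, so a strictly robust plan needs $n$ stacks. □

Thus adjusting at every arrival reduces the worst-case loss from at least $\lfloor\mu\rfloor/2$ to at most $\alpha(\mu)+33$. The policy that achieves this does not need to know $\mathcal U$.

### 5.2. Transitive stacking constraints

Now let item $j$ be allowed directly on item $i$ only if $s_{ji}=1$, where the relation $s$ is transitive. The entries $s_{ji}$ with $i<j$ are revealed when $j$ arrives.

We use the following theorem of Felsner [10]. Suppose that a partial order of width at most $m$ is presented element by element, and that each element is maximal when it is presented. Then it can be partitioned online into at most $m(m+1)/2$ chains.

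**Corollary 12.** *For every $m$ there is a deterministic online policy that uses at most*
$$(\alpha(\mu)+32)\,\frac{m^2(m+1)}2+m$$
*stacks on every instance with transitive stacking constraints that fits into $m$ stacks. For every fixed $m\ge2$, the best possible guarantee is $\Theta(\alpha(\mu))$ stacks.*

**Proof:** Ignoring the stacking constraints cannot increase the optimum. So by (6), the rules of Section 3 produce at most $(\alpha(\mu)+32)m$ lanes.

Write $i\prec j$ if $i<j$ and $s_{ji}=1$. This is a partial order in which each item is maximal on arrival. Every stack of a feasible solution is a chain, so the width is at most $m$. We apply Felsner's algorithm within each lane and cut every chain into consecutive blocks of $b$ items. Each block satisfies the stacking, payload and height constraints. There is at most one incomplete block per chain, and there are at most $n/b\le m$ complete blocks.

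For the lower bound, take only the first round of $\mathcal I$, with all $s_{ji}=1$. By the proofs of Lemmas 9 and 10, it fits into two stacks and forces at least $k-1/k\ge\alpha(\mu)-7$ stacks in expectation. □

## 6. Sequences known in advance

Finally, suppose that all pairs $(w_i,c_i)$ are known at the start. The capacities may be arbitrary. This covers the strictly robust problem of [11] with interval uncertainty and hard payload constraints when the stacking constraints form a linear order, for example one given by distinct departure times.

We build the stacks from the top down. The *load* of a lane is the total weight of its items, and an unused lane has load 0.

**Rule B.** For $j=n,n-1,\dots,1$, put item $j$ underneath a lane of largest load among those of load at most $c_j$.

Every resulting lane satisfies (1). At the end, each lane is cut into consecutive blocks of $b$ items. With a balanced search tree, this takes $O(n\log n)$ operations.

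**Theorem 13.** *Rule B uses at most $2\,\mathrm{OPT}-1$ stacks if $b=\infty$, and at most $3\,\mathrm{OPT}-2$ stacks for every $b$.*

**Proof:** Fix an optimal solution with $m$ stacks, and give the rule $2m-1$ initially unused lanes. At any time, let $u_1\le\dots\le u_{2m-1}$ be their loads, and let $U(q)=u_1+\dots+u_q$. Let $V(r)$ be the sum of the $r$ smallest loads of the optimal stacks, counting only the items processed so far. We prove the invariant
$$U(2r-1)\le V(r)\qquad(r=1,\dots,m).\tag{8}$$
It holds initially.

Suppose that $j$ is processed next and that its optimal stack has load $v$. Then $u_1\le V(1)\le v\le c_j$, so one of the lanes can take $j$. The rule uses a lane of load $u_p$, where $p$ is the largest index with $u_p\le c_j$. Let primes denote the values after this step. Fix $r$ and put $q=2r-1$.

If $p>q$, the first $q$ lanes are unchanged. Hence $U'(q)\le U(q)\le V(r)\le V'(r)$.

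Now let $p\le q$, and choose $r$ optimal stacks whose new loads sum to $V'(r)$. If they include the stack of $j$, then
$$V'(r)\ge V(r)+w_j\ge U(q)+w_j\ge U'(q).$$
Otherwise $r<m$, and adding the old load of the stack of $j$ gives
$$V'(r)+v\ge V(r+1)\ge U(q+2)=U(q+1)+u_{q+2}.$$
Since $q+2>p$, we have $u_{q+2}>c_j\ge v$, and hence $V'(r)\ge U(q+1)$. Among the first $q+1$ lanes, $q$ are unchanged, so $U(q+1)\ge U'(q)$. This proves (8), and $2m-1$ lanes suffice.

For finite $b$, a lane with $n'$ items yields fewer than $n'/b+1$ stacks. The total is therefore less than $n/b+2m-1\le3m-1$. □

Regard item $j$ as a job with processing time $w_j$ and deadline $w_j+c_j$, and reverse the order. For $b=\infty$, the feasible stacks are then exactly the feasible machines in the fixed order scheduling problem of [5]. This gives the following result.

**Corollary 14.** *For fixed order scheduling with deadlines and a common release time, best-fit uses at most $2\,\mathrm{OPT}-1$ machines for every job order. This holds even if the jobs are revealed one by one in that order.*

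So the direction in which information arrives is decisive. For items revealed from the top of the stacks downwards, the competitive ratio is at most 3. For items revealed from the bottom upwards, as in physical loading, it is unbounded as $\mu$ grows.

## 7. Conclusions

We determined, up to an additive constant, the optimal competitive ratio for loading items in their order of arrival under hard payload constraints and a height limit. It is $\alpha(\min\{a,b\})$ for interval weights, and also for exact weights if $b\ge a$. Neither randomization nor a fixed overload factor changes this growth.

The results are worst-case statements, and the additive constants were not optimized. Since $\alpha(\mu)\le4$ for $\mu\le65536$, these constants dominate at practical sizes, and the lower bound becomes effective only for extremely large parameters. The best ratio for small $b$ remains to be found.

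With transitive stacking constraints, Corollary 12 is tight in $\mu$ for each fixed $m\ge2$, but the right dependence on $m$ is open. It would also be interesting to bound the number of stacks that an online policy needs in order to stay within a given positive budget of total payload violation.

## References

[1] N. Alon, H. Kaplan, G. Nivasch, M. Sharir, and S. Smorodinsky. Weak ε-nets and interval chains. *Journal of the ACM*, 55(6), 2008.

[2] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

[3] N. Bansal, Z. Liu, and A. Sankar. Bin-packing with fragile objects and frequency allocation in cellular networks. *Wireless Networks*, 15(6):821–830, 2009.

[4] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

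[5] A. Berger, A. Rouhani, and M. Schröder. Fixed order scheduling with deadlines. arXiv:2412.10760, 2024.

[6] F. Bruns, S. Knust, and N. Shakhlevich. Complexity results for storage loading problems with stacking constraints. *European Journal of Operational Research*, 249(3):1074–1081, 2016.

[7] W.-T. Chan, F. Y. L. Chin, D. Ye, G. Zhang, and Y. Zhang. Online bin packing of fragile objects with application in cellular networks. *Journal of Combinatorial Optimization*, 14(4):427–435, 2007.

[8] G. Dósa, Z. Tuza, and D. Ye. Bin packing with "Largest In Bottom" constraint: tighter bounds and generalizations. *Journal of Combinatorial Optimization*, 26(3):416–436, 2013.

[9] L. Epstein. On online bin packing with LIB constraints. *Naval Research Logistics*, 56(8):780–786, 2009.

[10] S. Felsner. On-line chain partitions of orders. *Theoretical Computer Science*, 175(2):283–292, 1997.

[11] M. Goerigk, S. Knust, and X. T. Le. Robust storage loading problems with stacking and payload constraints. *European Journal of Operational Research*, 253(1):51–67, 2016.

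[12] J. Kang, K. R. Ryu, and K. H. Kim. Deriving stacking strategies for export containers with uncertain weight information. *Journal of Intelligent Manufacturing*, 17(4):399–410, 2006.

[13] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium*, 33:143–153, 1981.

[14] K. H. Kim, Y. M. Park, and K. R. Ryu. Deriving decision rules to locate export containers in container yards. *European Journal of Operational Research*, 124(1):89–101, 2000.

[15] J. Lehnfeld and S. Knust. Loading, unloading and premarshalling of stacks in storage areas: Survey and classification. *European Journal of Operational Research*, 239(2):297–312, 2014.

[16] M. Olsen. Online stacking with a few load/unload points. arXiv:2606.21376, 2026.

[17] M. Olsen and A. Gross. An asymptotically optimal algorithm for online stacking. arXiv:2006.05740, 2020.

[18] S. Sahni. Preemptive scheduling with due dates. *Operations Research*, 27(5):925–934, 1979.

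[19] R. Seidel and M. Sharir. Top-down analysis of path compression. *SIAM Journal on Computing*, 34(3):515–525, 2005.

[20] A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Proceedings of the 18th Annual Symposium on Foundations of Computer Science*, pages 222–227, 1977.

[21] G. Yu and G. Zhang. Scheduling with a minimum number of machines. *Operations Research Letters*, 37(2):97–101, 2009.
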